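# Friction-adaptive descent with steep kinetic feedback: deterministic selection of deep minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study damped Hamiltonian dynamics in which the friction coefficient is proportional to the $k$th power of the kinetic energy. Such laws arise in friction-adaptive descent (FAD), where $k=1$ corresponds to cubic damping. Let the objective be coercive and $C^2$, in any dimension. We prove that, when $k$ is large and the friction is weak, most trajectories of bounded energy end at most slightly above the lowest point of the frictionless orbit with the same initial condition. No noise is added and no ergodicity is assumed.

On the torus, for random initial data at high temperature, the dynamics therefore reaches the global minimum value to any prescribed accuracy with probability close to one. For Morse or analytic objectives it converges to the set of global minimizers. The result holds for the full FAD system in two parameter regimes, and has a counterpart for an explicit splitting scheme with a small stepsize. The required parameters depend on the objective, and our time bound is exponential in $k$.

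No fixed exponent works for all objectives. Cubic damping is nevertheless provably different from linear damping: we construct landscapes on which it finds the global minimum with high probability, while every nonintegrable linear friction schedule fails with high probability.

## 1. Introduction

We consider the minimization of a smooth nonconvex function $f$ by dissipative mechanical systems, and ask which minimum is selected. Write $K=\|p\|^2/2$ for the kinetic energy and $H=f(x)+K$ for the total energy. The standard model is linearly dissipated Hamiltonian dynamics (LDHD), or the heavy ball method [15]:

$$\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p. \tag{1.1}$$

Karoni, Leimkuhler and Stoltz [12] introduced friction-adaptive descent, in which an auxiliary variable adjusts the friction. Its kinetic variant, KFAD, reduces to cubic damping when that variable relaxes quickly. Their convergence theorems concern functions with a single well. Their most striking experiment, however, is nonconvex: on a Morse cluster, KFAD without linear damping reached nearly optimal energies in most runs, whereas LDHD was trapped. This raises the question of whether kinetic feedback alone can make a descent select the global minimum.

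Later analyses of FAD treat coordinatewise friction [13] and vanishing linear damping [16], under strong convexity or similar conditions. Higher powers of the momentum are mentioned as a possibility in [13]. For nonconvex objectives, convergence to critical points has been studied with constant, vanishing and velocity-dependent damping [3, 4, 2]. Simulated annealing, including its kinetic version, does have global guarantees [9, 10], but these rely on noise. Generalized descent [8] and energy conserving descent [5] use values of $f$ and a target level, and the classical hitting time analysis of the latter in [19] adds noise. Shi [18] detects minima by storing the points at which a frictionless trajectory moves fastest.

The closest rigorous result concerns one degree of freedom. The capture formula of Arnold [1], proved in general form by Neishtadt [14], applies to a double well with a nondegenerate barrier at height $e$. With friction coefficient $\varepsilon K^k$ and $\varepsilon\to0$, it assigns to each well a probability proportional to

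$$\int_{\text{well}}(e-f(x))^{k+1/2}\,dx .$$

The deeper well thus wins as $k\to\infty$. In higher dimensions, averaging over energy surfaces requires either added noise [7] or ergodicity, which smooth Hamiltonian systems need not have.

We show that the selection of deep minima persists in every dimension without either ingredient. The simplest case is

$$\dot x=p,\qquad \dot p=-\nabla f(x)-\varepsilon K^k p. \tag{1.2}$$

This system is deterministic and autonomous, has no memory, and never evaluates $f$. Our results are the following.

1. For coercive $f\in C^2$, large $k$ and weak friction, the final value of $f$ exceeds its infimum along the frictionless orbit by at most $\delta$. This holds on any bounded energy range, outside a set of initial conditions of small volume (Theorems 3.6 and 3.7).
2. On the torus, with a random initial position and hot Gaussian momenta, this gives global minimization with high probability (Theorem 3.9).
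3. For each fixed $k$, there are objectives on which no choice of $\varepsilon$ succeeds (Corollary 4.2). There are also objectives on which KFAD, with suitable parameters, succeeds and every nonintegrable schedule $\gamma(t)$ in (1.1) fails (Theorem 4.3).

Steep friction removes energy mostly where the particle is fastest, which is where it is deepest. The difficulty is to show that it keeps returning to such places over very long times, as the energy surfaces change shape and disconnect. We do this with a Lyapunov function containing the Jacobian of the flow, and use Liouville's formula to bound its total increase on average. A related change of variables along dissipative trajectories is used for importance sampling in [17].

Section 2 presents the dynamics, and Section 3 proves the selection results. Section 4 compares friction laws. Section 5 analyses a discretization.

## 2. Friction-adaptive descent with steep feedback

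Throughout, positions lie in $\mathbb R^d$ or in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $f$ is $C^2$. On $\mathbb R^d$ we assume that $f(x)\to\infty$ as $\|x\|\to\infty$. We write $z=(x,p)$ and $f_*=\min f$. For $E>f_*$, set

$$\Omega_E=\{H\le E\},\qquad X_E=\{f\le E\},\qquad K_E=E-f_* .$$

Lebesgue measure is denoted by $\operatorname{vol}$, and $v_d$ is the volume of the unit ball of $\mathbb R^d$.

Choosing the coupling force $K^jp$, with $j\ge0$ an integer, in the framework of [12] gives

$$\dot x=p,\qquad \dot p=-\nabla f(x)-\xi K^jp-\gamma p,\qquad \dot\xi=\frac2\mu K^{j+1}-\alpha\xi , \tag{2.1}$$

where $\mu>0$ and $\alpha,\gamma\ge0$. The case $j=0$ is KFAD. We analyse (2.1) through the reduced system

$$\dot x=p,\qquad \dot p=-\nabla f(x)-g(H)K^kp . \tag{2.2}$$

Here $k\ge0$ is an integer and $g$ is a *gain*, meaning a positive, nonincreasing $C^1$ function on $\mathbb R$. The reduced system arises in two ways.

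### 2.1. Fast relaxation

If $\alpha\mu=2/\varepsilon$, then $\dot\xi=\alpha(\varepsilon K^{j+1}-\xi)$. Letting $\alpha\to\infty$ and $\gamma\to0$ gives (2.2) with $g\equiv\varepsilon$ and $k=2j+1$. Proposition 3.3 makes this precise.

### 2.2. Undamped auxiliary variable

Let $\alpha=\gamma=0$ and $\xi(0)=\zeta/\sqrt\mu$ with $\zeta\in[1,2]$. Then $c=H+\mu\xi^2/2$ is conserved and $\xi$ is nondecreasing, so $c-H\ge1/2$. Fix a positive, nondecreasing $C^1$ function $\chi$ with $\chi(u)=\sqrt{2u}$ for $u\ge1/2$. The pair $(x,p)$ solves (2.2) exactly, with

$$k=j,\qquad g(H)=g_c(H):=\mu^{-1/2}\chi(c-H). \tag{2.3}$$

## 3. Dynamical systems analysis

### 3.1. Elementary properties

**Lemma 3.1.** *Consider (2.2), or (2.1) with $\alpha>0$ and $\xi(0)\ge0$. Solutions exist for all $t\ge0$, the energy is nonincreasing, and $p(t)\to0$. The common limit $H_\infty$ of $H(t)$ and $f(x(t))$ is a critical value of $f$.*

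*Proof.* For (2.2), we have $\dot H=-2g(H)K^{k+1}$. For (2.1), $\xi$ remains nonnegative, so $\dot H\le0$, and

$$\frac{d}{dt}\Big(H+\frac\mu2\xi^2\Big)=-\alpha\mu\xi^2-2\gamma K .$$

Solutions are therefore bounded. By LaSalle's principle, $K\equiv0$ on the limit set; for (2.1) this follows from $\xi\equiv0$ and the equation for $\xi$. Invariance of the limit set then gives $\nabla f=0$ on it. ∎

Let $\Phi_t$ be the flow of (2.2). Along a trajectory, define

$$w(t)=\exp\Big(-2\int_0^t g(H)K^k\,ds\Big),\qquad \nu=k+\frac d2 .$$

**Lemma 3.2.** *The flow satisfies*

$$\det D\Phi_t=w(t)^\nu\,\frac{g(H(t))}{g(H(0))}, \tag{3.1}$$

*and $w(t)\to0$ for almost every initial condition.*

*Proof.* The divergence of the vector field is

$$-(d+2k)g(H)K^k-2g'(H)K^{k+1}=\frac d{dt}\big(\nu\log w+\log g(H)\big).$$

Liouville's formula gives (3.1).

Fix $c>0$, and let $Y\subset\Omega_E$ be the set on which $w(t)\ge c$ for all $t$. On $Y$ the Jacobian is at least $c^\nu$. Hence, for $s>0$,

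$$c^\nu\operatorname{vol}\{z\in Y:K(t)\le s\}\le\operatorname{vol}(\Omega_E\cap\{K\le s\}).$$

Letting $t\to\infty$ and then $s\to0$ shows that $\operatorname{vol}Y=0$. ∎

**Proposition 3.3.** *Fix $j$, $\varepsilon>0$ and an initial point $z$. Let $H_\infty^{\alpha,\gamma}(z)$ be the final energy of (2.1) with $\xi(0)=0$ and $\alpha\mu=2/\varepsilon$. Let $H_\infty(z)$ be that of (1.2) with $k=2j+1$. Then*

$$\limsup_{\alpha\to\infty,\ \gamma\to0}H_\infty^{\alpha,\gamma}(z)\le H_\infty(z).$$

*Proof.* Take $E$ with $z\in\Omega_E$, and let $\gamma\le1$. The solution stays in $\Omega_E$ and $0\le\xi\le\varepsilon K_E^{j+1}$. Thus $dK^{j+1}/dt$ is bounded uniformly in $\alpha$ and $\gamma$.

The difference $u=\xi-\varepsilon K^{j+1}$ satisfies $\dot u=-\alpha u+O(1)$, so $|u(t)|\le C(e^{-\alpha t}+\alpha^{-1})$. By Gronwall's inequality, $(x(t),p(t))\to\Phi_tz$ for each fixed $t$. Since the energy is nonincreasing, the upper limit is at most $H(\Phi_tz)$. Let $t\to\infty$. ∎

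### 3.2. A Lyapunov function for most trajectories

For any $\lambda>0$, solutions of (2.2) satisfy

$$\frac d{dt}(H-\lambda w)=2g(H)K^k(\lambda w-K).$$

Consequently,

$$H(t)\le H(0)-\lambda+\lambda w(t)+R_\lambda,\qquad R_\lambda:=\int_0^\infty2g(H)K^k(\lambda w-K)_+\,dt . \tag{3.2}$$

The flow compresses volume by a factor of order $w^{-\nu}$, which is exponentially large in $k$. But the integrand of $R_\lambda$ vanishes unless $K<\lambda w$, and there the factor $K^k$ compensates for the compression. To integrate this observation over an infinite time interval, we use the following notion.

Let $T,Q,W>0$. A Borel set $S\subset\Omega_E$ is *$(T,Q,W)$-active* if every solution of (2.2) starting in $S$ satisfies

$$\frac1T\int_0^TK^{k+1}\,dt\ge Q,\qquad H(T)\ge E-W .$$

This condition involves only the interval $[0,T]$. The next lemma, which is in the spirit of Kac's recurrence formula [11], turns it into an estimate for all times.

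**Lemma 3.4.** *Let $S$ be $(T,Q,W)$-active. Let $F$ and $F^*$ be nonnegative Borel functions such that $F(y,w)\le w^\nu F^*(y)$ for $y\in\Omega_E$ and $0<w\le1$. Then*

$$\int_S\int_0^\infty g(H(t))\,F(\Phi_tz,w(t))\,dt\,dz\le\frac W{2Q}\int_{\Omega_E}F^*(y)\,dy .$$

*Proof.* Consider any forward trajectory $z_s$ in $\Omega_E$, and put $e(s)=\max\{H(z_s),E-W\}$. This function is nonincreasing, with values in $[E-W,E]$. Since $g(H(z_s))$ is nondecreasing in $s$, activity gives

$$e(s)-e(s+T)\ge2TQ\,g(H(z_s))\,\mathbf 1_S(z_s).$$

The integral of the left side over $[0,L]$ equals $\int_0^Te-\int_L^{L+T}e$, which is at most $TW$. Therefore

$$\int_0^\infty g(H(z_s))\,\mathbf 1_S(z_s)\,ds\le\frac W{2Q}. \tag{3.3}$$

Now make the substitution $y=\Phi_tz$ for each $t$. By (3.1) and Tonelli's theorem, the integral in the statement is at most

$$\int_{\Omega_E}F^*(y)\Big(\int_{I(y)}g\big(H(\Phi_t^{-1}y)\big)\,dt\Big)dy,\qquad I(y)=\{t\ge0:y\in\Phi_tS\}.$$

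Fix $t_1\in I(y)$. For $0\le t\le t_1$, the point $\Phi_t^{-1}y$ is the position at time $t_1-t$ of the trajectory starting from $\Phi_{t_1}^{-1}y$. By (3.3), the integral over $I(y)\cap[0,t_1]$ is at most $W/(2Q)$. Let $t_1$ increase to $\sup I(y)$. ∎

**Proposition 3.5.** *Let $k\ge1$, and let $S$ be $(T,Q,W)$-active. For all $\lambda,t,\omega>0$,*

$$\int_SR_\lambda\,dz\le v_d(2\lambda)^{d/2}\operatorname{vol}(X_E)\,W\,\frac{\lambda^{k+1}}Q, \tag{3.4}$$

$$\operatorname{vol}\{z\in S:w(t)\ge\omega\}\le\frac{W\operatorname{vol}(\Omega_E)}{2Q\,\omega^\nu g(E)\,t}. \tag{3.5}$$

*Proof.* Suppose that $0<K<\lambda w$, and put $u=K/(\lambda w)$. Then

$$2K^k(\lambda w-K)\,w^{-\nu}=2\lambda^\nu K^{1-d/2}u^{\nu-1}(1-u).$$

Since $u^{\nu-1}(1-u)\le1/\nu$ on $[0,1]$, we obtain, for $0<w\le1$,

$$2K^k(\lambda w-K)_+\le w^\nu F^*,\qquad F^*=\frac{2\lambda^\nu}\nu K^{1-d/2}\,\mathbf 1_{\{0<K<\lambda\}}. \tag{3.6}$$

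This majorant is integrable in every dimension. Indeed,

$$\int_{K<\lambda}K^{1-d/2}\,dp=d\,v_d\,2^{d/2-1}\int_0^{\sqrt{2\lambda}}r\,dr=d\,v_d\,2^{d/2-1}\lambda .$$

Using $d\le2\nu$, we find

$$\int_{\Omega_E}F^*\le2v_d(2\lambda)^{d/2}\operatorname{vol}(X_E)\,\lambda^{k+1}. \tag{3.7}$$

Lemma 3.4 now gives (3.4).

For (3.5), apply the lemma with $F=\mathbf 1_{\{w\ge\omega\}}$ and $F^*=\omega^{-\nu}$. Since $w$ is nonincreasing and $g(H)\ge g(E)$, the inner time integral is at least $g(E)t$ whenever $w(t)\ge\omega$. ∎

By (3.2) and (3.4), most trajectories eventually lose energy at least about $\lambda$, provided that $\lambda^{k+1}$ is much smaller than the initial time average of $K^{k+1}$. For large $k$, this allows $\lambda$ to approach the largest kinetic energy on the initial part of the orbit.

### 3.3. The depth of the final state

Let $x^0(t;z)$ be the position along the frictionless Hamiltonian orbit starting at $z$, and define

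$$m(z)=\inf_{t\ge0}f(x^0(t;z)).$$

Each set $\{m<\ell\}$ is open. We measure the strength of the friction by

$$\Lambda=\max_{\Omega_E}g(H)K^k .$$

For (1.2), this is $\Lambda=\varepsilon K_E^k$.

**Theorem 3.6.** *Let $Z\subset\Omega_E\cap\{m<\ell\}$ be compact, and let $\delta>0$. There exist $\Lambda_0,C>0$, depending only on $f,E,Z,\ell,\delta$, with the following property. For every $k\ge1$, every gain with $\Lambda\le\Lambda_0$, and every $t>0$,*

$$\operatorname{vol}\{z\in Z:H(\Phi_tz)>\ell+\delta\}\le C\left(e^{-k\delta/(4K_E)}+\frac{(4/\delta)^k}{g(E)\,t}\right).$$

*Proof.* We may assume that $Z$ is nonempty, so that $\ell>f_*$. By compactness, there exist $T,\tau,\sigma>0$ such that every frictionless orbit starting in $Z$ satisfies $f\le\ell-\sigma$ on some subinterval of $[0,T]$ of length $\tau$.

The friction force is bounded by $\Lambda\sqrt{2K_E}$. By Gronwall's inequality, we can choose $\Lambda_0$ so that the kinetic energies of the damped and frictionless solutions differ by at most $\sigma$ on $[0,T]$. This choice is independent of $k$ and $g$. The damped solution from $z\in Z$ then satisfies

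$$K\ge H(z)-\ell\quad\text{on a subinterval of }[0,T]\text{ of length }\tau. \tag{3.8}$$

Set $a=\delta/4$. Points with $H(z)\le\ell+4a$ do not contribute. The remaining points lie in the sets

$$Z_i=\{z\in Z:\ell+ia<H(z)\le\ell+(i+1)a\},\qquad 4\le i<K_E/a .$$

Fix $i$, and put $\kappa=ia$ and $\lambda=\kappa-a$. By (3.8), the set $Z_i$ is $(T,Q,K_E)$-active with $Q=(\tau/T)\kappa^{k+1}$. If $R_\lambda\le a$ and $w(t)\le a/\lambda$, then (3.2) gives

$$H(t)\le\ell+(i+1)a-(i-1)a+a+a=\ell+\delta .$$

By (3.4) and Markov's inequality,

$$\operatorname{vol}\{z\in Z_i:R_\lambda>a\}\le C(\lambda/\kappa)^{k+1}\le Ce^{-ka/K_E}.$$

By (3.5), and since $a\le\lambda\le\kappa\le K_E$,

$$\operatorname{vol}\{z\in Z_i:w(t)>a/\lambda\}\le\frac{C(\lambda/a)^{k+d/2}}{\kappa^{k+1}g(E)\,t}\le\frac{C'a^{-k}}{g(E)\,t}.$$

Summing over $i$ completes the proof. ∎

**Theorem 3.7.** *For every $E>f_*$ and $\delta>0$, the dynamics (2.2) satisfies*

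$$\operatorname{vol}\{z\in\Omega_E:H_\infty(z)>m(z)+\delta\}\longrightarrow0$$

*as $k\to\infty$ and $\Lambda\to0$, at arbitrary relative rates and uniformly over gains.*

*The same holds for (2.1) in the setting of Section 2.2, with volume taken over $(z,\zeta)\in\Omega_E\times[1,2]$, as $j\to\infty$ and $K_E^j/\sqrt\mu\to0$.*

*Proof.* Choose finitely many levels $\ell$ such that each $z\in\Omega_E$ satisfies $m(z)<\ell\le m(z)+\delta/2$ for one of them. Each set $\Omega_E\cap\{m<\ell\}$ contains a compact subset whose relative complement has arbitrarily small volume. Apply Theorem 3.6 to these compact sets with accuracy $\delta/2$, and let $t\to\infty$.

For the second assertion, substitute $c=H(z)+\zeta^2/2$ for $\zeta$. Since $dc/d\zeta\ge1$, the exceptional volume is at most the integral over $c\in[f_*,E+2]$ of the exceptional volume for the gain $g_c$ in (2.3). All these gains satisfy $\Lambda\le\sqrt{2K_E+4}\,K_E^j/\sqrt\mu$, so the first assertion applies uniformly. ∎

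In particular, $m(x,p)\le f(x)$. Suppose that the initial momenta are large enough to carry the particle over every barrier. Sufficiently steep and weak friction still returns most trajectories to a level at most $\delta$ above their starting point.

### 3.4. Global convergence on the torus

The torus also covers minimization over a box. For $F\in C^2([-1,1]^d)$, take $f(x)=F(\cos2\pi x_1,\dots,\cos2\pi x_d)$.

**Lemma 3.8.** *Let $f\in C^2(\mathbb T^d)$ and $\ell>f_*$, and let $v\in\mathbb R^d$ have rationally independent components. For all sufficiently large $V$, we have $m(x,Vv)<\ell$ for every $x\in\mathbb T^d$.*

*Proof.* Choose $\ell'\in(f_*,\ell)$. By Kronecker's theorem and compactness, there is $L$ such that every segment $\{x+sv:0\le s\le L\}$ meets $\{f<\ell'\}$. After lifting to $\mathbb R^d$, the frictionless orbit from $(x,Vv)$ satisfies

$$\|x^0(s/V)-x-sv\|\le\frac{\|\nabla f\|_\infty L^2}{2V^2},\qquad0\le s\le L .$$

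The claim follows from uniform continuity of $f$. ∎

**Theorem 3.9.** *Let $f\in C^2(\mathbb T^d)$ and $\delta,\eta>0$. Let $x(0)$ have a density, and let $p(0)\sim\mathcal N(0,\theta I)$ be independent of it. For every sufficiently large $\theta$, there is $k_0$ such that*

$$\mathbb P\Big(\lim_{t\to\infty}f(x(t))<f_*+\delta\Big)>1-\eta$$

*in each of the following cases:*

- *(a) the dynamics (1.2), with $k\ge k_0$ and all sufficiently small $\varepsilon>0$, depending on $k$;*
- *(b) the dynamics (2.1), with $j\ge k_0$, $\alpha=\gamma=0$, an independent initial value $\sqrt\mu\,\xi(0)$ uniform on $[1,2]$, and all sufficiently large $\mu$, depending on $j$;*
- *(c) the dynamics (2.1), with $j\ge k_0$, $\xi(0)=0$ and $\alpha\mu=2/\varepsilon$, where $\varepsilon$ is sufficiently small depending on $j$, and then $1/\alpha$ and $\gamma\ge0$ are sufficiently small.*

*Suppose in addition that $f_*$ is isolated among the critical values of $f$, as it is for Morse and real analytic functions. Then the same statement holds for the event $\operatorname{dist}(x(t),\operatorname{argmin}f)\to0$.*

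*Proof.* Write $z_0=(x(0),\sqrt\theta\,v)$ with $v$ standard Gaussian. Almost surely, $v$ has rationally independent components. By Lemma 3.8 and dominated convergence,

$$\mathbb P\big(m(z_0)\ge f_*+\delta/2\big)<\eta/4$$

for all large $\theta$. Fix such a $\theta$, and choose $E$ with $\mathbb P(z_0\notin\Omega_E)<\eta/4$.

The initial law is absolutely continuous. In cases (a) and (b), Theorem 3.7 therefore gives

$$\mathbb P\big(z_0\in\Omega_E,\ H_\infty>m(z_0)+\delta/2\big)<\eta/4$$

for the stated parameters. These three bounds prove (a) and (b). Case (c) follows from (a), Proposition 3.3 and Fatou's lemma.

Finally, choose $\delta$ so that $(f_*,f_*+\delta)$ contains no critical value. By Lemma 3.1, $H_\infty<f_*+\delta$ then implies $f(x(t))\to f_*$. Compactness gives the last assertion. ∎

A more concentrated initial law gives an exponential bound. Take $\ell=f_*+\delta$, and $v,V$ as in Lemma 3.8. Since $\{m<\ell\}$ is open, it contains $Z=\mathbb T^d\times P$ for some closed ball $P$ centred at $Vv$. For initial data uniform on $Z$, and any gain with $\Lambda\le\Lambda_0$, Theorem 3.6 yields

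$$\mathbb P(H_\infty>f_*+2\delta)\le Ce^{-k\delta/(4K_E)}. \tag{3.9}$$

## 4. Comparison with linear and cubic damping

In this section, $x(0)$ is uniform on $\mathbb T^d$ and $p(0)\sim\mathcal N(0,\theta I)$ is independent of it, with $\theta\ge1$. A *linear schedule* means (1.1) with a continuous, deterministic friction $\gamma(t)\ge0$ such that $\int_0^\infty\gamma=\infty$. For linear schedules we set $k=0$.

### 4.1. An upper bound on the probability of capture

**Proposition 4.1.** *Let $U\subset B\subset\mathbb T^d$, with $U$ open and $B$ Borel. Assume that $f\le1$ everywhere, $f=1$ on $\partial U$, and $f\le0$ outside $B$. For every $\eta\in(0,1)$, there is $C=C(\eta,d,k)$ such that*

$$\mathbb P\big(x(t)\in U\text{ for all large }t\big)\le\eta+C\int_B(2-f)^{k+d/2}\,dx .$$

*This holds for every $\theta\ge1$, for (1.2) with every $\varepsilon>0$, and for every linear schedule.*

*Proof.* Let $\varphi$ denote the friction coefficient, either $\varepsilon K^k$ or $\gamma(t)$, and put $\Gamma(t)=\int_0^t\varphi$. The Jacobian of the flow is $e^{-2\nu\Gamma}$. Moreover, $\Gamma(t)\to\infty$ almost surely, by Lemma 3.2 or by assumption.

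Choose $A=A(\eta,d)\ge1$ such that the event $G=\{\theta/A\le K(0)\le A\theta\}$ has probability at least $1-\eta$. Define

$$\Gamma_1=\tfrac12\log\theta,\qquad L=\tfrac A2+1,\qquad D=\{(x,p):x\in B,\ H\le A+1\},$$

$$J=\int_0^\infty\mathbf 1_{\{\Gamma_1\le\Gamma\le\Gamma_1+L\}}\,\mathbf 1_D(z(t))\,\varphi\,dt .$$

We first show that, on $G$, capture in $U$ almost surely implies $J\ge1$. Since $K\ge H-1$, the quantity $(H-1)e^{2\Gamma}$ is nonincreasing. On $G$ it follows that $H\le A+1$ once $\Gamma\ge\Gamma_1$.

Whenever a trajectory that is eventually captured lies outside $B$, it has yet to cross $\partial U$. At such times $H\ge1$ and $K\ge1$, so $\dot H\le-2\varphi$. After $\Gamma$ reaches $\Gamma_1$, these times can therefore contribute at most $A/2$ to $\Gamma$. Hence $J\ge L-A/2=1$.

It remains to prove that

$$\mathbb E[\mathbf 1_GJ]\le A^kLe^{2\nu L}\int_DK^k\,dz. \tag{4.1}$$

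For a linear schedule, $\Gamma$ is deterministic. The density of $z(t)$ is at most $\theta^{-d/2}e^{d\Gamma(t)}$, which is at most $e^{dL}$ at the relevant times. This gives (4.1).

For (1.2), the initial density on $G$ is at most $\theta^{-d/2}\le A^k\theta^{-\nu}K(z)^k$. The substitution $y=\Phi_tz$ gives

$$\mathbb E[\mathbf 1_GJ]\le A^ke^{2\nu L}\int_DK(y)^k\Big(\int\mathbf 1_{\{\Gamma_1\le\Gamma\le\Gamma_1+L\}}\,\varepsilon K(\Phi_t^{-1}y)^k\,dt\Big)dy .$$

The inner integral runs over the interval of existence of the backward trajectory from $y$. For fixed $y$, we have $\Gamma=\int_0^t\varepsilon K(\Phi_s^{-1}y)^k\,ds$, so that integral is at most $L$. This proves (4.1).

Finally, integration over momenta gives

$$\int_DK^k\,dz=c_{d,k}\int_B(A+1-f)^\nu\,dx\le c_{d,k}A^\nu\int_B(2-f)^\nu\,dx .$$

Markov's inequality concludes the proof. ∎

**Corollary 4.2.** *Fix $d\ge1$, $k\ge0$ and $\eta\in(0,1)$. There is a smooth $f$ on $\mathbb T^d$ for which (1.2) satisfies $\mathbb P(f(x(t))\to f_*)\le\eta$ for all $\varepsilon>0$ and all $\theta\ge1$.*

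*Proof.* Take concentric balls $U\subset B$ of different radii, and $f$ as in Proposition 4.1 with $f_*=-2$ and $f\ge-1$ outside $U$. The probability is at most $\eta/2+C(\eta/2,d,k)\,4^\nu\operatorname{vol}B$. Choose $B$ small. ∎

The exponent in Theorem 3.9(a) must therefore depend on the objective.

### 4.2. A separation between KFAD and LDHD

**Theorem 4.3.** *For every $d\ge1$ and $\eta\in(0,1)$, there exist a smooth $f$ on $\mathbb T^d$ and $\theta\ge1$ with the following properties.*

- *(a) Every linear schedule satisfies $\mathbb P(f(x(t))\to f_*)\le\eta$.*
- *(b) Cubic damping, that is, (1.2) with $k=1$, satisfies $\mathbb P(f(x(t))\to f_*)>1-\eta$ for all sufficiently small $\varepsilon>0$.*
- *(c) For each such $\varepsilon$, the bound in (b) also holds for KFAD with $\gamma=0$, $\xi(0)=0$, $\alpha\mu=2/\varepsilon$ and all sufficiently large $\alpha$.*

*Proof.* We use a trench of depth $\Delta$ and width of order $1/\Delta$. Let $U\subset B\subset\mathbb T$ be concentric open intervals of lengths $2/\Delta$ and $3/\Delta$. Take $f(x)=F(x_1)$, where $F$ is smooth and satisfies:

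- $F\le1$ everywhere, and $F=1$ on $\partial U$;
- $F\le0$ outside $B$, and $F\ge-1$ outside $U$;
- $F$ has exactly one critical point in $U$, with value $-\Delta$;
- $F\le-\Delta/2$ on a subinterval of $U$ of length $1/\Delta$.

The only critical value of $f$ below $-1$ is then $f_*=-\Delta$.

(a) Under a linear schedule, $(x_1,p_1)$ solves a closed system. Proposition 4.1 in dimension one bounds the probability by $\eta/2+3C\Delta^{-1}(2+\Delta)^{1/2}$. This is at most $\eta$ for large $\Delta$.

(b) Choose $\theta\ge1$ and then $E>0$, independently of $\Delta$, so that the initial momentum satisfies $\mathbb P(p_1^2/2\ge3,\ K\le E)\ge1-\eta/4$. The compact set

$$Z=\{z\in\Omega_E:p_1^2/2+F(x_1)\ge2\}$$

has probability at least $1-\eta/4-3/\Delta$.

Assume that $\Delta\ge E$. A frictionless orbit from $Z$ satisfies $\sqrt2\le|p_1|\le2\sqrt\Delta$. Within time $2$, it crosses the subinterval on which $F\le-\Delta/2$. Thus

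$$\int_0^2K^2\,dt\ge\frac{\Delta^2}4\cdot\frac{1/\Delta}{2\sqrt\Delta}=\frac{\sqrt\Delta}8 .$$

Also $H\ge2$ on $Z$. By continuous dependence, $Z$ is $(2,\sqrt\Delta/32,E)$-active for $k=1$ and all sufficiently small $\varepsilon$.

Apply (3.4) with $\lambda=E+3$. The initial density is at most one, so

$$\mathbb P\big(z(0)\in Z,\ R_\lambda\ge1\big)\le C(d,E)\,\Delta^{-1/2}.$$

Almost everywhere on the rest of $Z$, inequality (3.2) and Lemma 3.2 give $H_\infty<-2$. Lemma 3.1 then forces $H_\infty=f_*$. Taking $\Delta$ large proves (b).

(c) Apply Proposition 3.3 with $j=0$, and Fatou's lemma, to the event that the final energy is below $-1$. Conclude by Lemma 3.1. ∎

Rescaling space and time by a factor $L$ identifies KFAD with parameters $(\alpha,\mu)$ for $f(\cdot/L)$ with KFAD with parameters $(\alpha L,\mu/L^2)$ for $f$. It also preserves the class of linear schedules. The separation therefore holds for any prescribed $\alpha>0$, on a sufficiently large torus and with a suitable $\mu$.

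## 5. A numerical method and its convergence analysis

We discretize (1.2) by solving the friction part exactly over a step $h$ and then taking a Verlet step. In the notation of [12], this is a CBAB splitting. With $K_n=\|p_n\|^2/2$, it reads

$$
\begin{aligned}
r_n&=(1+2k\varepsilon hK_n^k)^{-1/k},\\
p_{n+1/2}&=\sqrt{r_n}\,p_n-\tfrac h2\nabla f(x_n),\\
x_{n+1}&=x_n+h\,p_{n+1/2},\\
p_{n+1}&=p_{n+1/2}-\tfrac h2\nabla f(x_{n+1}).
\end{aligned} \tag{5.1}
$$

Each step requires one new gradient. We apply the volume argument directly to the iterates, so they need to follow an exact trajectory only over a bounded time.

**Theorem 5.1.** *Let $E,Z,\ell,\delta$ be as in Theorem 3.6. There exist $b,C>0$ with the following property. Whenever $k,N\ge1$ and $\varepsilon,h>0$ satisfy*

$$\varepsilon(K_E+\delta)^k\le b,\qquad kh\le b,\qquad Nh^2\le b,$$

*the iterates of (5.1) satisfy*

$$\operatorname{vol}\{z_0\in Z:H(z_N)>\ell+\delta\}\le C\left(e^{-k\delta/(5K_E)}+\frac{(5/\delta)^k}{\varepsilon Nh}\right).$$

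*Proof.* Set $a=\delta/5$, and take $b\le1/2$. Let $T,\tau,\sigma$ be as in the proof of Theorem 3.6, and put $M=\lceil T/h\rceil\le(T+1)/h$.

Denote the map (5.1) by $\Psi$, and put $w_n=r_0\cdots r_{n-1}$ with $w_0=1$. The friction step is injective and has Jacobian $r_n^\nu$, by Liouville's formula. The Verlet step is a volume-preserving bijection. Thus $\Psi$ is injective and $\det D\Psi^n=w_n^\nu$.

*Energy errors.* Write

$$H(z_{n+1})=H(z_n)-D_n+e_n,\qquad D_n=(1-r_n)K_n\ge0 .$$

For $f\in C^2$, a Verlet step starting in $\Omega_{E+a}$ differs from the Hamiltonian flow by $O(h^2)$. Hence $|e_n|\le C_0h^2$ as long as $z_n\in\Omega_{E+a}$. Choose $b$ so that $C_0(T+2)b\le a$. By induction, for $z_0\in Z$, the first $N+M$ iterates remain in $\Omega_{E+a}$ and

$$\sum_{n<N+M}|e_n|\le a,\qquad\sum_{n<N+M}D_n\le K_E+a. \tag{5.2}$$

For these iterates, $u_n=2\varepsilon hK_n^k$ satisfies $ku_n\le2b^2\le1$. It follows that $e^{-u_n}\le r_n\le2^{-u_n}$, and so

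$$\varepsilon hK_n^k\le1-r_n\le2\varepsilon hK_n^k. \tag{5.3}$$

*Counting returns.* On $\Omega_{E+a}$, one step of (5.1) differs from the frictionless flow by $O(bh)$, uniformly in $k$. The accumulated difference on $[0,T]$ is therefore $O(b)$. Reducing $b$, we obtain the analogue of (3.8): for $z_0\in Z$, at least $\tau/(2h)$ indices $n<M$ satisfy $K_n\ge H(z_0)-\ell$.

Define $Z_i$, $\kappa=ia$ and $\lambda=\kappa-a$ as before, with the present value of $a$. Consider an orbit starting in $Z_i$. By (5.3), each index $n<N$ with $z_n\in Z_i$ satisfies

$$D_n+\dots+D_{n+M-1}\ge\tfrac12\tau\varepsilon\kappa^{k+1}.$$

Each dissipation term occurs in at most $M$ of these sums. By (5.2), the number of such indices is at most

$$\mathcal N=\frac{2M(K_E+a)}{\tau\varepsilon\kappa^{k+1}}\le\frac C{\varepsilon h\kappa^{k+1}}.$$

As in Lemma 3.4, injectivity implies that each point belongs to at most $\mathcal N$ of the sets $\Psi^nZ_i$ with $0\le n<N$. Changing variables, we obtain, whenever $0\le F\le w^\nu F^*$,

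$$\sum_{n<N}\int_{Z_i}F(z_n,w_n)\,dz_0\le\mathcal N\int_{\Omega_{E+a}}F^*. \tag{5.4}$$

*The discrete Lyapunov function.* The increment of $H(z_n)-\lambda w_n$ is exactly $(1-r_n)(\lambda w_n-K_n)+e_n$. By (5.2) and (5.3),

$$H(z_N)\le H(z_0)-\lambda+\lambda w_N+R+a,\qquad R=\varepsilon h\sum_{n<N}2K_n^k(\lambda w_n-K_n)_+ .$$

Combining (5.4) with (3.6) and (3.7) gives $\int_{Z_i}R\le C(\lambda/\kappa)^{k+1}$. Applying (5.4) to $F=\mathbf 1_{\{w\ge a/\lambda\}}$, and using that $w_n$ is nonincreasing, gives

$$\operatorname{vol}\{z_0\in Z_i:w_N\ge a/\lambda\}\le\frac{Ca^{-k}}{\varepsilon Nh}.$$

If $R\le a$ and $w_N\le a/\lambda$, then $H(z_N)\le\ell+5a$. By (5.2), the same bound holds for every $z_0\in Z$ with $H(z_0)\le\ell+4a$. Markov's inequality and summation over $i$ finish the proof. ∎

To see the resulting cost, take initial data uniform on the set $Z$ used for (3.9). For $\eta\in(0,1)$, choose

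$$k=\Big\lceil\frac{5K_E}\delta\log\frac1\eta\Big\rceil,\quad\varepsilon=\frac b{(K_E+\delta)^k},\quad t=\frac{(5/\delta)^k}{\varepsilon\eta},\quad h=\frac b{2t},\quad N=\Big\lceil\frac th\Big\rceil .$$

The last iterate then satisfies $f(x_N)\le f_*+2\delta$ with probability $1-O(\eta)$. For fixed $f$, $Z$ and $\delta$, the number of gradient evaluations is polynomial in $1/\eta$. The exponent is of order $(K_E/\delta)\log(K_E/\delta)$ when $K_E/\delta$ is large.

## 6. Conclusions

Weak friction that depends steeply on the kinetic energy brings most trajectories down to the lowest level visited by the frictionless motion, up to any prescribed accuracy. On the torus, fast frictionless orbits explore the whole landscape, and the dynamics becomes a global optimizer with high probability. Randomness enters only through the initial condition. Linear friction has no such guarantee, and a separation already occurs for cubic damping and KFAD.

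These results establish a selection mechanism. They do not show an advantage in running time over exhaustive search or repeated local minimization. On $\mathbb R^d$, they give a global minimum only when the frictionless orbits approach one. Nor do they cover the moderate parameters and large stepsizes of the cluster experiments in [12].

The main open case is a given landscape with $\alpha>0$ fixed and weak coupling. The auxiliary variable then contracts volume much faster than the physical friction does, and the Jacobian of the extended flow no longer gives a useful bound.
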